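# Exact Asymptotics of Sphere Packing Numbers for Classes of Bounded Vapnik–Chervonenkis Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a probability space and a class of measurable $\{0,1\}$-valued functions on it with Vapnik–Chervonenkis dimension at most $d$. Haussler proved that its $L_1$ packing numbers satisfy $\mathcal M(\varepsilon)\le e(d+1)(2e/\varepsilon)^d$. We show that $\varepsilon^d\mathcal M(\varepsilon)$ converges as $\varepsilon\to0$. The limit is a weighted integral of sphere packing densities of $d$-dimensional normed spaces, and it is at most $1$. It is zero unless the class contains arbitrarily large products of $d$ chains. The convergence is not uniform over classes, but it implies that the constants in Haussler's upper and lower bounds for subsets of the Boolean cube cannot be made to agree.

## 1. Statement of Results

Let $(X,\mu)$ be a probability space, and let $\mathcal C$ be a nonempty class of measurable $\{0,1\}$-valued functions on $X$, called *concepts*. For a tuple $T=(x_1,\dots,x_j)$, write $\mathcal C_{|T}$ for the set of patterns $(c(x_1),\dots,c(x_j))$ with $c\in\mathcal C$. The class *shatters* $T$ if all $2^j$ patterns occur. We fix $d\ge1$ and assume throughout that no $(d+1)$-tuple is shattered, that is, that the Vapnik–Chervonenkis (VC) dimension is at most $d$.

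Put $\rho(u,v)=\mu\{u\ne v\}$. The *packing number* $\mathcal M(\varepsilon,A)$ is the largest size of a subset of $A$ with pairwise distances at least $\varepsilon$. The *covering number* $\mathcal N(\varepsilon,A)$ is the least number of closed $\varepsilon$-balls with centers in $A$ that cover $A$. Subsets of $\{0,1\}^n$ correspond to the uniform measure on $n$ points.

Removing a logarithmic factor from a bound of Dudley [Dud78], Haussler [Hau95] proved
$$\mathcal M(\varepsilon,\mathcal C)\le e(d+1)(2e/\varepsilon)^d.\tag{1}$$
Let $W_s\subseteq\{0,1\}^s$ be the chain of the $s+1$ vectors $1\cdots10\cdots0$. For the product $W_s^d\subseteq\{0,1\}^n$, where $n=sd$, he also showed
$$\mathcal M(k/n,W_s^d)\ge\Big(\frac n{2e(k+d)}\Big)^d\qquad\text{for all }1\le k\le n.\tag{2}$$
He asked where the best constant lies between $1/2e$ and $2e$. Gottlieb, Kontorovich and Mossel [GKM12] showed that the constant in (1) cannot be lowered below $1$; see [HWS18] for related bounds on codes.

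Haussler also compared these estimates with those for a bounded region of $\mathbb R^d$. For such a region much more is known: $\varepsilon^d\mathcal M(\varepsilon)$ converges, and the limit is determined by the volume and the sphere packing density [KT59]. We prove a law of this kind for every VC class.

By (1), $\mathcal C$ has a countable dense subclass. Passing to it does not affect the existence or the values of the limits in Theorem 1, so we take $\mathcal C$ to be countable. Let $K$ be its closure in $L_1(\mu)$, which is compact.

Say that $T$ is *shattered at* $v\in K$ if, for every $r>0$, it is shattered by the concepts within distance $r$ of $v$. Let $G\subseteq X^d$ be the set of $d$-tuples that are shattered at some point. We shall see that this point is unique; call it $\phi(T)$. The role of volume is played by the measure
$$\nu(Z)=\mu^d\{T\in G:\phi(T)\in Z\},\qquad Z\subseteq K.$$
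Its total mass is at most $1$. By Lemma 1 below, $\nu(K)$ is the limiting fraction of Sauer's bound that $\mathcal C$ attains on a large random sample.

A *chart* is a bi-Lipschitz map $\psi$ from a compact set $A\subset\mathbb R^d$ into $K$. By Kirchheim's theorem [Kir94], for almost every $t\in A$ there is a norm $\|\cdot\|_t$ with
$$\rho(\psi(s),\psi(s'))=\|s-s'\|_t+o(|s-t|+|s'-t|)\qquad(s,s'\in A).\tag{3}$$
We write $B_v$ for its unit ball, where $v=\psi(t)$.

For a symmetric convex body $B$ with polar $B^\circ$, let $\delta(B)\le1\le\vartheta(B)$ be the optimal densities of packings and coverings of $\mathbb R^d$ by translates of $B$. Put
$$\mathfrak m(B)=d!\,4^{-d}\operatorname{vol}(B)\operatorname{vol}(B^\circ).$$
A *zonoid* is a limit of Minkowski sums of segments.

**Theorem 1.** *The measure $\nu$ is carried by countably many charts with disjoint images. For $\nu$-almost every $v$, the ball $B_v$ is defined and its polar is a zonoid. Moreover,*
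$$\lim_{\varepsilon\to0}\varepsilon^d\mathcal M(\varepsilon,\mathcal C)=\int\frac{\delta(B_v)}{\mathfrak m(B_v)}\,d\nu(v),\qquad
\lim_{\varepsilon\to0}(2\varepsilon)^d\mathcal N(\varepsilon,\mathcal C)=\int\frac{\vartheta(B_v)}{\mathfrak m(B_v)}\,d\nu(v).$$

Reisner [Rei86] proved that $\mathfrak m(B)\ge1$ when $B^\circ$ is a zonoid. Rogers [Rog57] proved that $\vartheta_d=\sup_B\vartheta(B)$ is $O(d\log d)$. These facts give the following bounds.

**Corollary 1.** *For every fixed class of VC dimension at most $d$ on a fixed probability space,*
$$\lim_{\varepsilon\to0}\varepsilon^d\mathcal M(\varepsilon,\mathcal C)\le1,\qquad
\lim_{\varepsilon\to0}\varepsilon^d\mathcal N(\varepsilon,\mathcal C)\le2^{-d}\vartheta_d.$$

The first bound is attained for $d=1,2$. The second is optimal for every $d$ up to the factor $\vartheta_d$, so the exponential constant for the covering numbers of a fixed class is exactly $1/2$. The examples are in Section 3.1.

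Our second theorem is an inverse theorem for (1). Say that $\mathcal C$ *contains* $W_s^d$ if $W_s^d\subseteq\mathcal C_{|T}$ for some tuple $T$ of length $sd$.

**Theorem 2.** *If a class of VC dimension at most $d$ fails to contain $W_s^d$ for some $s$, then $\mathcal M(\varepsilon,\mathcal C)=o(\varepsilon^{-d})$ for every fixed probability measure.*

Thus a fixed class attains the order of (1) only if it contains all of Haussler's examples. In particular, no fixed class of finite Littlestone dimension attains it. Both theorems have consequences for finite cubes.

**Corollary 2.** *Given $d,s,j_0\ge1$ and $\eta>0$, there is an $L$ such that the following hold for every $n$ and every $V\subseteq\{0,1\}^n$ of VC dimension at most $d$.*

(a) *For some $j\in[j_0,L]$ we have $\mathcal M(2^{-j},V)\le(1+\eta)2^{jd}$.*

(b) *If $\mathcal M(2^{-j},V)\ge\eta2^{jd}$ for all $j\in[j_0,L]$, then $V$ contains $W_s^d$.*

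By (a), no construction that works for all $k$ and arbitrarily large $n$ can raise the constant $1/2e$ in (2) above $1$. On the other hand, the constant $2e$ in (1) cannot be lowered below $2$ (Section 3.1). So the gap between (1) and (2) cannot be closed. We do not determine the best constant in (1), and we obtain no rate of convergence in Theorem 1.

The proof has three parts. First, an antisymmetry forced by the VC condition shows that $\nu$ is carried by charts. Second, a Crofton formula identifies $\nu$ in each chart. Neither step controls packing numbers, since a null set, even a countable one, can contain large packings. The third part shows, by two-sided counts of patterns, that in a VC class the remainder contributes only $o(\varepsilon^{-d})$.

The first part uses a theorem from a preprint of Bate and Weigt [BW26], stated below as Lemma 3. Lemma 2 builds on the known tree structure of classes of VC dimension one (see [BD15]). Lemma 5 follows the method of monotone cuts of Cheeger and Kleiner [CK10]. Lemma 6 extends the classical formula for hyperplanes in a normed space (see [SW97]). For rectifiable sets in Euclidean space, packing asymptotics were obtained in [BHS07] under a hypothesis on Minkowski content; here Lemma 7 takes the place of that hypothesis.

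## 2. Proofs of the Results

Choose Borel maps $c_k:K\to\mathcal C$ with $\rho(c_k(v),v)<2^{-k}$, and put $v(x)=\limsup_kc_k(v)(x)$. This gives representatives of the points of $K$ that are jointly measurable in $(v,x)$. We say that $x$ *separates* $u$ and $v$ if $u(x)\ne v(x)$.

Suppose that a tuple $T$, possibly empty, is shattered at $v$. For each $k$, choose shattering concepts within distance $2^{-k}$ of $v$. The Borel–Cantelli lemma gives the following fact.

> **(4)** For almost every $(z_1,\dots,z_l)$, the tuple $T$ is still shattered at $v$ when we use only the concepts that agree with $v$ at $z_1,\dots,z_l$.

If a $d$-tuple $T$ were shattered at two distinct points, then (4) would show that $(T,z)$ is shattered for almost every $z$ separating them. Hence $\phi$ is well defined. It is symmetric in its arguments.

For closed $Z\subseteq K$, compactness shows that $T\in\phi^{-1}(Z)$ if and only if, for every $k$, some $2^d$ concepts within $1/k$ of a common point of $Z$ shatter $T$. So $G$ and $\phi$ are measurable for the product $\sigma$-algebra generated by the concepts.

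We start by counting patterns. Let $S=(x_1,\dots,x_m)$ be the first $m$ terms of an independent sequence with law $\mu$. For Borel $Z\subseteq K$, let $Y_Z$ consist of all $y\in\{0,1\}^m$ for which there is a $d$-set $I$ of indices with
$$S_I\in\phi^{-1}(Z)\quad\text{and}\quad y_i=\phi(S_I)(x_i)\ \text{ for all }i\notin I.$$

**Lemma 1.**

(a) *Almost surely $Y_Z\subseteq\mathcal C_{|S}$. Also, $\mathbf E|Y_Z|\ge\nu(Z)\binom md$.*

(b) *The ratio $|\mathcal C_{|S}|/\binom md$ tends to $\nu(K)$ almost surely and in mean.*

(c) *If $P\subseteq K$ is $\varepsilon$-separated and $m\ge4d/\varepsilon$, then $\mathbf E|P_{|S}|\ge|P|/2$.*

*Proof.* We use two known inequalities. A subset of a Boolean cube has at most as many elements as it has shattered index sets [Paj85]. It has at least as many elements as there are index sets $I$ for which it contains a full subcube with free coordinates $I$ [BR95].

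The inclusion in (a) follows from (4). The second inequality gives $|Y_Z|\ge|\{I:S_I\in\phi^{-1}(Z)\}|$. This proves (a). With the strong law for U-statistics, it also gives the lower bound in (b).

For the upper bound, fix $k$ and divide $\mathcal C$ into cells according to the values at $x_1,\dots,x_k$. A $d$-tuple is shattered by at most one cell, since two cells would shatter it together with some $x_i$. Apply the first inequality to each cell on the remaining $m-k$ points. This gives
$$\limsup_m|\mathcal C_{|S}|\Big/\binom md\le\mu^d\{T:\text{some cell shatters }T\}.$$
As $k\to\infty$, the largest diameter of a cell tends to zero almost surely, by the uniform law of large numbers [VC71]. The sets on the right therefore decrease to a subset of $G$. Sauer's lemma bounds the ratio, so it converges in mean as well.

Part (c) is Haussler's argument. By (4), the patterns of $P$ on a random sample are almost surely patterns of $\mathcal C$. Let $u$ be uniform on $P$. Lemma 3 of [Hau95] says that the conditional variances of $u(x_1),\dots,u(x_{m+1})$, each given all the others, sum to at most $d$. Within a set of $N$ members of $P$ having the same pattern on $S$, the expected variance of $u(x_{m+1})$ is at least $\frac\varepsilon2(1-1/N)$. By symmetry,
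$$\frac\varepsilon2\Big(1-\frac{\mathbf E|P_{|S}|}{|P|}\Big)\le\frac d{m+1}.\qquad∎$$

Next we study how $\phi$ depends on one of its arguments. Fix $T'\in X^{d-1}$, and let $\Gamma$ be the compact set of points at which $T'$ is shattered. Put
$$D=\{x:(T',x)\in G\},\qquad\varphi(x)=\phi(T',x)\in\Gamma.$$
Call a labeling of a pair $(x,z)$ *available* if the concepts with that labeling shatter $T'$. No pair has all four labelings available. From (4) we obtain two sources of available labelings.

> **(5)** If $b\in\Gamma$, then $(b(x),b(z))$ is available for almost every $(x,z)$. If $x\in D$, then $(0,\varphi(x)(z))$ and $(1,\varphi(x)(z))$ are available for almost every $z$.

Applying the second statement to both $x$ and $z$ gives the antisymmetry that we need.

> **(6)** For almost every $(x,z)\in D^2$ at which $00$ and $11$ are available, $\varphi(x)(z)\ne\varphi(z)(x)$.

For bounded measurable $g$, write $f_g(v)=\int gv\,d\mu$. This function is Lipschitz on $K$.

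**Lemma 2.** *Let $o\in\Gamma$. There are countably many isometric embeddings $\gamma:J\to K$ of compact sets $J\subseteq[0,1]$, called arcs, whose images contain $\varphi(x)$ for almost every $x\in D$. Each arc has the following properties.*

(a) *If $t\le t'$ lie in $J$, then almost every $x\in D$ with $\varphi(x)\in\gamma(J\cap[t,t'])$ separates $\gamma(t)$ and $\gamma(t')$.*

(b) *If $h$ is bounded and Borel and vanishes off $\gamma(J)$, then*
$$\int_Jh(\gamma(t))\,(f_g\circ\gamma)'(t)\,dt=\int_Dh(\varphi(x))\,g(x)\,(1-2o(x))\,d\mu(x).$$

*Proof.* Complement all concepts on the set where $o=1$. This preserves distances and shattering, and it accounts for the factor $1-2o$. We may thus assume $o=0$. We identify functions with sets, modulo null sets.

First, there is no set $D'\subseteq D$ of positive measure such that, on $D'\times D'$, the value $\varphi(x)(z)$ is almost everywhere a function of $z$ alone. Indeed, since $\mathcal C$ is countable, we could shrink $D'$ so that this function is constant and the same $2^d$ concepts, each constant on $D'$, shatter $(T',x)$ for all $x\in D'$. This would contradict (6).

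There are two consequences. Every fiber of $\varphi$ is null. Also, if $\Gamma_0$ is countable and dense in $\Gamma$, then almost every $x\in D$ belongs to some $a\in\Gamma_0$, because every member of $\Gamma$ vanishes almost everywhere on the rest of $D$.

For $a\in\Gamma_0$, let $I_a=\{b\in\Gamma:b\subseteq a\}$. This is a chain: two incomparable members, together with $0$ and $a$, would make four labelings available. Hence $b\mapsto\mu(b)$ is an isometry of $I_a$ onto a compact set $J$. Let $\gamma$ be its inverse.

For $b\in I_a$ and almost every $x\in D\cap a$, we claim that
$$x\in b\ \Rightarrow\ \varphi(x)\subseteq b,\qquad x\notin b\ \Rightarrow\ \varphi(x)\supseteq b.\tag{7}$$
If the first implication failed, consider pairs with $x\in b$ and $z\in\varphi(x)\setminus b$. By (5), the sets $0$ and $b$ supply $00$ and $10$, while $\varphi(x)$ supplies $01$ and $11$. If the second failed, consider $x\in a\setminus b$ and $z\in b\setminus\varphi(x)$. Now $b$ and $a$ supply $01$ and $11$, while $\varphi(x)$ supplies $00$ and $10$. Both cases are impossible.

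It follows that, for almost every $x\in D$, we have $x\in a$ if and only if $\varphi(x)\in I_a$. One direction is (7) with $b=a$. For the other, suppose that $\varphi(x)\in I_a$ and $x\in a'\setminus a$ with $a'\in\Gamma_0$. Then (7), applied to $a'$, forces $\varphi(x)$ to be the largest member of $I_a\cap I_{a'}$. This happens only on a null set.

Since fibers are null, we conclude that for $t\le t'$ in $J$, up to null sets,
$$D\cap(\gamma(t')\setminus\gamma(t))=\varphi^{-1}\big(\gamma(J\cap[t,t'])\big).\tag{8}$$
This proves (a).

Call $b'\setminus b$ a *gap* if $b,b'$ are consecutive in $I_a$. By (8), $D$ meets each gap in a null set. Conversely, for each $k$ choose a finite chain in $I_a$ from $0$ to $a$ whose steps are either gaps or have measure less than $1/k$. Almost every $x\in a$ outside the gaps separates arbitrarily close members of these chains, so $x\in D$ by (4).

Now extend $f_g\circ\gamma$ linearly across the complementary intervals of $J$. Its increment on $[t,t']$ is the integral of $g$ over $\gamma(t')\setminus\gamma(t)$. Subtracting the contributions of the gaps and using (8) gives (b) when $h$ is the indicator of $\gamma(J\cap[t,t'])$. These cases determine the two signed measures. ∎

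Let $\mathcal H^d$ denote Hausdorff measure. A Borel set is *purely unrectifiable* if it meets every Lipschitz image of a subset of $\mathbb R^d$ in an $\mathcal H^d$-null set. Null sets are included.

**Lemma 3** [BW26, Section 1.1]. *Let $Y$ be a compact metric space with $\mathcal H^d(Y)<\infty$, let $N\subseteq Y$ be purely unrectifiable, let $\nu$ be a finite Borel measure on $Y$, and let $f:Y\to\mathbb R^d$ be Lipschitz. There are a Borel set $N'\subseteq N$ with $\nu(N\setminus N')=0$ and a Borel field $n$ of unit vectors on $N'$ such that*
$$\langle n(\gamma(t)),(f\circ\gamma)'(t)\rangle=0\quad\text{for almost every }t\in\gamma^{-1}(N'),$$
*for every bi-Lipschitz map $\gamma$ from a compact subset of $\mathbb R$ into $Y$.*

This statement combines three results. By [Bat20, Section 2], $N$ splits into a set with such a field and countably many sets on which $\nu$ has $d$ independent Alberti representations. On each of the latter, $\nu\ll\mathcal H^d$ by [DR16] (see [DMR17, Section 3]). Theorem 1.1 of [BW26] then shows that $\nu$ is carried there by a rectifiable set, so these sets are $\nu$-null.

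**Lemma 4.** *The measure $\nu$ is carried by countably many charts with disjoint images.*

*Proof.* By (1), $\mathcal H^d(K)<\infty$. Hence $K$ is the union of countably many disjoint chart images and a purely unrectifiable set $N$ [Kir94]. Suppose that $\nu(N)>0$, and fix $0<\eta<1/(d^2+1)$.

Partition $X$ according to the first $k$ concepts and let $k\to\infty$. Martingale convergence gives a box $E_1\times\dots\times E_d$ of positive measure with two properties:

* some $2^d$ concepts, each constant on every $E_i$, shatter all tuples in the box;
* $\phi^{-1}(N)$ has relative measure greater than $1-\eta$ in the box.

Let $\mu_j$ be the normalized restriction of $\mu$ to $E_j$, and put $\pi=\mu_1\times\dots\times\mu_d$. Apply Lemma 3 to $f(v)=(\int v\,d\mu_j)_{j\le d}$, and set $n=0$ off $N'$.

Fix $i$. For $T=(x_1,\dots,x_d)\in G$, let $T'$ be $T$ with $x_i$ removed. Apply Lemma 2(b) with $o=\phi(T)$, $g=d\mu_j/d\mu$ and
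$$h_j(v)=n_j(v)\operatorname{sgn}(n_i(v))\,(2v(x_i)-1),$$
restricting $h_j$ in turn to the pieces of a disjoint Borel decomposition of the union of the arcs. When we sum over $j$, the left-hand sides vanish by Lemma 3. Summing over the pieces and integrating over $T$ gives $\sum_jR_{ij}=0$, where
$$R_{ij}=\iint_{T\in G,\ (T',z)\in G}h_j(\phi(T',z))\,\big(1-2\phi(T)(z)\big)\,d\mu_j(z)\,d\pi(T).$$

Suppose $j=i$. The first property of the box allows us to use (6), which gives $\phi(T',z)(x_i)\ne\phi(T)(z)$. The integrand is therefore $|n_i(\phi(T',z))|$. Hence
$$R_{ii}\ge\int_G|n_i\circ\phi|\,d\pi-\eta.$$

Suppose $j\ne i$, and let $T^*$ be $T$ with $x_j$ replaced by $z$. Exchanging $x_j$ and $z$ preserves the measure, the condition $(T',z)\in G$, and the value $h_j(\phi(T',z))$. When both $T$ and $T^*$ lie in $G$, statement (6) gives $\phi(T)(z)\ne\phi(T^*)(x_j)$, so the exchange reverses the sign of the integrand. Only the part where $T^*\notin G$ can contribute, and $|R_{ij}|\le\eta$.

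Summing over $i$ and using $\sum_i|n_i|\ge1$ on $N'$, we get $1-\eta\le d^2\eta$. This contradicts the choice of $\eta$. ∎

We now show that, at small scales in a chart, points of $X$ act as hyperplanes. A point $x$ partitions a family of functions according to their values at $x$.

**Lemma 5.** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$. Suppose that $r_k>0$ and $c_s^k\in K$, for $s\in\mathbb Q^d$, satisfy $\rho(c^k_s,c^k_{s'})/r_k\to\|s-s'\|$. Then*
$$\|s\|=\int|\langle s,u\rangle|\,d\sigma(u)$$
*for a unique even measure $\sigma$ on the unit sphere. Let $\Lambda$ be the image of $\sigma\times\mathrm{Lebesgue}$ under $(u,a)\mapsto\{s:\langle s,u\rangle=a\}$. For every finite $F\subset\mathbb Q^d$ and every partition $\Pi$ of $F$ into two nonempty parts,*
$$r_k^{-1}\mu\{x:x\text{ induces }\Pi\text{ on }(c_s^k)_{s\in F}\}\to\Lambda\{H:H\text{ induces }\Pi\}.$$

*Proof.* Push $\mu/r_k$ forward to the space of nonconstant maps $w:\mathbb Q^d\to\{0,1\}$, discarding the constant ones. The compact open sets $\{w_s\ne w_{s'}\}$ cover this space, and each has bounded mass. So every subsequence has a vaguely convergent subsequence. Any limit gives $\{w_s\ne w_{s'}\}$ the mass $\|s-s'\|$.

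The triangle inequality is an equality on collinear triples. Hence, for almost every $w$, both $w^{-1}(0)$ and $w^{-1}(1)$ are closed under rational convex combinations. Their convex hulls are then disjoint, and a unique hyperplane separates them. Let $\Lambda'$ be the resulting measure on hyperplanes.

A hyperplane through a given point separates two vertices of every rational cube having that point in its interior. Such hyperplanes are therefore $\Lambda'$-null. Consequently the hyperplanes that cross any segment $[s,s']$ have mass $\|s-s'\|$.

For bounded Borel $W\subset\mathbb R^d$, let $\sigma_W$ be the even measure obtained by giving the pair of unit normals of $H$ the total weight $\operatorname{vol}_{d-1}(H\cap W)\,d\Lambda'(H)$. Integration over the lines parallel to $\xi$ gives
$$\int|\langle\xi,u\rangle|\,d\sigma_W(u)=\|\xi\|\operatorname{vol}(W).$$
An even measure is determined by these integrals [Sch14, Section 3.5]. Thus $\sigma_W=\operatorname{vol}(W)\sigma$ for a single measure $\sigma$. The measures $\sigma_W$ determine $\Lambda'$, and $\Lambda$ has the same ones. So $\Lambda'=\Lambda$ for every subsequential limit. ∎

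If $B$ is the unit ball of this norm, then $B^\circ$ is the zonoid $\int[-u,u]\,d\sigma(u)$. A change of variables and the volume formula for zonoids [Sch14, Section 5.3] give, for every cube $W$,
$$\Lambda^d\{H_1\cap\dots\cap H_d\cap W\ne\emptyset\}
=\operatorname{vol}(W)\int|\det(u_1,\dots,u_d)|\,d\sigma^d
=\operatorname{vol}(W)\,\frac{d!}{2^d}\operatorname{vol}(B^\circ).\tag{9}$$
Almost all of these tuples of hyperplanes meet in exactly one point.

**Lemma 6.** *Let $\psi:A\to K$ be a chart. Then $B_{\psi(t)}^\circ$ is a zonoid for almost every $t\in A$, and*
$$\nu(\psi(A))=\frac{d!}{2^d}\int_A\operatorname{vol}(B^\circ_{\psi(t)})\,dt.$$

*Proof.* Let $\beta\ge1$ be a bi-Lipschitz constant for $\psi$, and let $p(s)$ be a nearest point of $A$ to $s$. For each cube $Q=r(z+[0,1)^d)$ that meets $A$, with $z\in\mathbb Z^d$, put
$$c_{Q,s}=\psi(p(r(z+s))).$$
Let $t$ be a density point of $A$ at which (3) holds. As $r\to0$, Lemma 5 applies to the cubes containing $t$, with the norm $\|\cdot\|_t$. This proves the first assertion and provides a measure $\Lambda_t$.

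Fix a finite set $F\subset\mathbb Q^d$ and a property $U$ of $d$-tuples of nontrivial partitions of $F$. Let $U_Q\subseteq X^d$ consist of the tuples whose partitions of $(c_{Q,s})_{s\in F}$ have this property. We have $\mu^d(U_Q)=O(r^d)$ uniformly in $Q$, and the union of the cubes has volume tending to $\operatorname{vol}(A)$. Bounded convergence gives
$$\sum_Q\mu^d(U_Q)\to\int_A\Lambda_t^d(U)\,dt.\tag{10}$$

*Lower bound.* Fix $0<\theta<1/2$ and put $\kappa=2^{-d-3}\beta^{-2}$. Let $U$ say that all $2^d$ patterns occur on some $2^d$ points of $F\cap[\theta,1-\theta]^d$ having diameter at most $\kappa\theta$. Discard each cube for which some point $r(z+s)$, $s\in F$, is farther than $\kappa\theta r$ from $A$. By the density theorem, (10) is unaffected.

A tuple in a remaining $U_Q$ is shattered by a cluster of $2^d$ points of $\psi(A)$ with diameter at most $3\beta\kappa\theta r$. Clusters from different cubes are at distance at least $\theta r/\beta$. By the choice of $\kappa$, there is a set of positive measure on which one cluster is constant and the other takes the opposite value. Thus the sets $U_Q$ are disjoint up to null sets, since otherwise (4) would yield a shattered $(d+1)$-tuple.

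Let $r\to0$ along a sequence. By (4) and compactness, almost every tuple that lies in $\bigcup_QU_Q$ infinitely often belongs to $\phi^{-1}(\psi(A))$. The reverse Fatou inequality and (10) give
$$\nu(\psi(A))\ge\int_A\Lambda_t^d(U)\,dt.$$
Let $F$ increase to $\mathbb Q^d$. Any $d$ hyperplanes that meet in a single point of $(\theta,1-\theta)^d$ eventually have property $U$. Now use (9) and let $\theta\to0$.

*Upper bound.* We first prove a claim. For each $\eta>0$ there is a $\theta>0$ with the following property. Let $r'\le1$, and let $P\subset K$ be a finite set that comes within $\theta r'$ of every point of $\psi(A)$. Then, outside a set of measure $\eta$, each coordinate of a tuple $T\in\phi^{-1}(\psi(A))$ separates two points of $P$ that lie within $2r'$ of $\phi(T)$.

It is enough to show that the exceptional measure tends to zero along any sequence of choices with $\theta\to0$. By symmetry and dominated convergence, we may fix $d-1$ coordinates and consider a single arc $\gamma$ from Lemma 2. Divide $[0,1]$ into at most $2/r'$ intervals of length at most $r'$. In each interval take the first and last $t$ with $\gamma(t)\in\psi(A)$, if there are any. By Lemma 2(a), almost every relevant $x$ separates these two points of the arc. Replacing them by nearest points of $P$ loses measure at most $2\theta r'$. The total loss is at most $4\theta$, which proves the claim.

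Fix $\eta<1$, put $r'=\eta r/(4\beta)$, and choose an integer $q$ large in terms of $d,\beta,\eta,\theta$. Apply the claim to the points $\psi(p(s))$, where $s\in(r/q)\mathbb Z^d$ lies within $\sqrt d\,r/q$ of $A$. Put $F=q^{-1}\mathbb Z^d\cap[-1,2]^d$. Let $U$ say that, for some closed Euclidean ball of radius $\eta$ centered in $[0,1]^d$, every one of the $d$ partitions splits the points of $F$ in that ball. Each nonexceptional tuple lies in some $U_Q$, so (10) gives
$$\nu(\psi(A))\le\eta+\int_A\Lambda_t^d\{H_1,\dots,H_d\text{ all meet one such ball}\}\,dt.$$
As $\eta\to0$, these sets of hyperplane tuples decrease to the set in (9), with $W=[0,1]^d$. Dominated convergence completes the proof. ∎

Lemma 6 applies to every compact subset of $A$, so it gives the density of $\nu$ in each chart.

Fix $1<\lambda\le2$. By [Kir94, Lemma 4], we can subdivide the charts of Lemma 4, up to null sets, into charts $\psi_i:A_i\to K$ with disjoint compact images $K_i$, such that
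$$\lambda^{-1}\|s-s'\|_i\le\rho(\psi_i(s),\psi_i(s'))\le\lambda\|s-s'\|_i$$
for a norm with unit ball $B_i$. Let $Z=K_1\cup\dots\cup K_l$, and write $Z^r$ for its open $r$-neighborhood. If there are no charts, take $Z=\emptyset$. From now on, $C$ denotes constants that depend only on $d$.

**Lemma 7.** *We have*
$$\limsup_{\varepsilon\to0}\ \varepsilon^d\mathcal M(\varepsilon,K\setminus Z^\varepsilon)\le C\,\nu(K\setminus Z).$$

*Proof.* The preimage under $\psi_i$ of a ball of radius $r$ lies in a translate of $4rB_i$. By Lemma 6, the density of $\nu$ in this chart is at most $d!\operatorname{vol}(B_i^\circ)$. Volume products are bounded in terms of $d$, so the ball meets $K_i$ in $\nu$-measure at most $Cr^d$. There is an $r_0>0$ such that a ball of radius at most $r_0$ meets at most one of $K_1,\dots,K_l$.

Let $P\subseteq K\setminus Z^\varepsilon$ be $\varepsilon$-separated, and take a sample $S$ of size $m=\lceil L/\varepsilon\rceil$. For $u\in P$, a union bound over the index sets in the definition of $Y_Z$ gives
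$$\begin{aligned}
\mathbf P(u_{|S}\in Y_Z)&\le\binom md\int_Ze^{-(m-d)\rho(u,v)}\,d\nu(v)\\
&\le\binom md\Big(C\int_\varepsilon^\infty r^d(m-d)e^{-(m-d)r}\,dr+e^{-(m-d)r_0}\Big).
\end{aligned}$$
As $\varepsilon\to0$, the last expression tends to $(C/d!)\int_L^\infty t^de^{-t}\,dt$. Choose $L=L(d)\ge4d$ so that this is less than $1/4$.

For small $\varepsilon$, Lemma 1(c) now gives $\mathbf E|P_{|S}\setminus Y_Z|\ge|P|/4$. Almost surely $P_{|S}\subseteq\mathcal C_{|S}$, so parts (a) and (b) of that lemma yield
$$|P|/4\le\mathbf E|\mathcal C_{|S}|-\mathbf E|Y_Z|\le\big(\nu(K\setminus Z)+o(1)\big)\binom md.\qquad∎$$

*Proof of Theorem 1.* Only the two limits remain to be proved, and we may work with $K$ in place of its dense subset $\mathcal C$.

For compact sets $A\subseteq U$ in a metric space and $0<\theta<1/2$, put $k=\mathcal M(\theta\varepsilon,U\setminus A^{\theta\varepsilon})$. Move the points of $A^{\theta\varepsilon}$ to nearby points of $A$, and cover the rest of $U$ by $k$ balls of radius $\theta\varepsilon$. This gives
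$$\begin{gathered}
\mathcal M(\varepsilon,A)\le\mathcal M(\varepsilon,U)\le\mathcal M((1-2\theta)\varepsilon,A)+k,\\
\mathcal N((1+\theta)\varepsilon,U)\le\mathcal N(\varepsilon,A)+k,\qquad
\mathcal N((1+\theta)\varepsilon,A)\le\mathcal N(\varepsilon,U)+Ck.
\end{gathered}\tag{11}$$
The last inequality requires that every subset of $A$ of diameter at most $3\varepsilon$ be covered by $C$ balls of radius $\varepsilon$ centered in $A$. This holds for subsets of a $d$-dimensional normed space, and for $A=Z$ when $\varepsilon$ is small.

In a normed space with unit ball $B$, a finite union $A$ of cubes satisfies [KT59]
$$\varepsilon^d\mathcal M(\varepsilon,A)\to\frac{2^d\delta(B)}{\operatorname{vol}(B)}\operatorname{vol}(A),\qquad
\varepsilon^d\mathcal N(\varepsilon,A)\to\frac{\vartheta(B)}{\operatorname{vol}(B)}\operatorname{vol}(A).\tag{12}$$
These limits extend to every compact $A$. Indeed, apply (11) with a finite union of cubes $U\supseteq A$. Comparing volumes gives
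$$k\le C\,\frac{\operatorname{vol}(U\setminus A)+o(1)}{(\theta\varepsilon)^d\operatorname{vol}(B)}.$$
Now let $U$ decrease to $A$, and then let $\theta\to0$.

The two coefficients in (12) are monotone and homogeneous of degree $d$ in the norm. Moreover, $\|\cdot\|_t$ is within a factor $\lambda$ of $\|\cdot\|_i$ almost everywhere on $A_i$. Since $K_1,\dots,K_l$ are at positive distances from one another, the upper and lower limits of $\varepsilon^d\mathcal M(\varepsilon,Z)$ are within a factor $\lambda^{2d}$ of
$$\sum_{i\le l}\int_{A_i}\frac{2^d\delta(B_{\psi_i(t)})}{\operatorname{vol}(B_{\psi_i(t)})}\,dt
=\int_Z\frac{\delta(B_v)}{\mathfrak m(B_v)}\,d\nu(v).$$
The equality is Lemma 6. Likewise, the upper and lower limits of $(2\varepsilon)^d\mathcal N(\varepsilon,Z)$ are within a factor $\lambda^{2d}$ of $\int_Z\vartheta(B_v)/\mathfrak m(B_v)\,d\nu$.

Finally, apply (11) to $Z\subseteq K$. Lemma 7 gives $\limsup\varepsilon^dk\le C\theta^{-d}\nu(K\setminus Z)$. Let $l\to\infty$, then $\theta\to0$, and then $\lambda\to1$. ∎

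*Proof of Theorem 2.* Suppose that $\mathcal M(\varepsilon,\mathcal C)$ is not $o(\varepsilon^{-d})$. By Theorem 1, $\nu\ne0$. So some chart has positive measure, and Lemma 5 applies at one of its points.

Choose linearly independent $u_1,\dots,u_d$ in the support of $\sigma$. The hyperplanes $\langle\cdot,u_i\rangle=j$, for $1\le j\le2s$, form a grid. Let $F$ contain one rational point from each open region of the grid. The partition of $F$ induced by any grid hyperplane has positive $\Lambda$-measure. For large $k$, it is therefore induced on $(c^k_a)_{a\in F}$ by a set of points $x$ of positive measure.

Choose one such $x$ for each hyperplane. By (4), we can do this so that all the resulting patterns are realized by concepts. For each $i$, at least $s$ of the $2s$ chosen points put the label $1$ on the same side of their hyperplanes. Keep $s$ of these, reversing their order if necessary. The restriction of $\mathcal C$ to the retained points includes $W_s^d$. ∎

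*Proof of Corollary 2.* Suppose that one of the assertions has a counterexample $V_L$ for every $L$. Put $\alpha=1+\eta$ in case (a) and $\alpha=\eta$ in case (b). For $j_0\le j\le L$, choose $\lceil\alpha2^{jd}\rceil$ vectors of $V_L$ that are $2^{-j}$-separated. Index them by the countable set
$$I=\{(j,i):j\ge j_0,\ 1\le i\le\lceil\alpha2^{jd}\rceil\}.$$
A uniformly random coordinate defines a probability measure $\mu_L$ on $\{0,1\}^I$, where we fill the entries with $j>L$ by zeros. Let $\mu$ be a weak limit of a subsequence, and let $\mathcal C$ consist of the coordinate functions on its support.

Each cylinder that meets this support has positive $\mu_L$-measure far enough along the subsequence. So every configuration of finitely many points and concepts in $\mathcal C$ occurs in some $V_L$. Hence $\mathcal C$ has VC dimension at most $d$, and in case (b) it does not contain $W_s^d$. Distances pass to the limit, giving $\mathcal M(2^{-j},\mathcal C)\ge\alpha2^{jd}$ for all $j\ge j_0$. This contradicts Corollary 1 or Theorem 2. ∎

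## 3. Remarks

### 3.1. The Two Packing Constants

On $[0,1]$ with Lebesgue measure, consider the functions that start at $0$ and change value at most $d$ times, at rational points. This class has VC dimension $d$. Almost every $d$-tuple is shattered at the function that changes value exactly at its entries, so $\nu(K)=1$. Near such a function, $K$ is isometric to an open subset of $\ell_1^d$, whose unit ball $B_1^d$ has $\mathfrak m(B_1^d)=1$. Theorem 1 gives
$$\varepsilon^d\mathcal M(\varepsilon)\to\delta(B_1^d)\ge2^{-d},\qquad
\varepsilon^d\mathcal N(\varepsilon)\to2^{-d}\vartheta(B_1^d)\ge2^{-d}.$$
For $d\le2$ we have $\delta(B_1^d)=1$. This proves the claims made after Corollary 1. It also shows that any improvement of the packing bound there would bound the translative packing density of the cross-polytope.

A class that is allowed to depend on $\varepsilon$ can do better. Take the hyperplanes of the $d$-dimensional projective space over $\mathbb F_q$. A shattered set is independent and lies in a hyperplane, so the VC dimension is at most $d$. There are $n\sim q^d$ points and equally many hyperplanes, and any two hyperplanes differ at $2q^{d-1}$ points. Thus $\varepsilon^d\mathcal M(\varepsilon)\to2^d$ as $q\to\infty$, at the scale $\varepsilon=2q^{d-1}/n$.

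Hence the convergence in Theorem 1 is not uniform over classes, and the constant in (1) is at least $2$. We leave open whether it equals $2$. We also leave open whether the number of dyadic scales with $\varepsilon^d\mathcal M(\varepsilon)>1+\eta$ is bounded in terms of $d$ and $\eta$ alone.

### 3.2. Polynomial Growth Is Not Enough

The bound $\mathcal M(\varepsilon)=O(\varepsilon^{-d})$ also holds for classes with $O(m^d)$ patterns on every $m$ points. Theorem 1 does not extend to them.

Take the uniform measure on $\{0,1\}^{\mathbb N}$. Let $c_a(x)$ be the parity of the first index at which $x$ and $a$ differ, with $c_a(a)=0$. The pattern of $c_a$ on $m$ points is determined by the edge at which $a$ leaves their compressed prefix tree and by the parity of the depth. So there are $O(m)$ patterns. If $a$ and $b$ first differ at index $k$, then $\rho(c_a,c_b)=\frac43\,2^{-k}$. Therefore $\varepsilon\mathcal M(\varepsilon)$ oscillates between $2/3$ and $4/3$.

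### 3.3. Real-Valued Functions

Let $\mathcal F$ be a class of measurable $[0,1]$-valued functions of pseudodimension at most $d$. As in [Hau95, Section 3.3], its subgraphs form a class of VC dimension at most $d$ on $X\times[0,1]$, and this correspondence preserves $L_1$ distances. Theorem 1 therefore applies. For every fixed probability measure $P$, the limit
$$\lim_{\varepsilon\to0}\varepsilon^d\mathcal M(\varepsilon,\mathcal F,L_1(P))$$
exists and is at most $1$.
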